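# Multiobjective optimization under nonnegative cost uncertainty: Polynomial discretization and relative regret in the absence of large boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust relative regret compares a decision, objective by objective, with the optimum in hindsight. For convex uncertainty, the available guarantees rest on polytopal approximations whose size is exponential in the dimension. We determine when polynomial size suffices, for objectives that are nonnegative combinations of $n$ nonnegative uncertain costs. Here accuracy and number of objectives are fixed, and "polynomial" refers to $n$ and the logarithm of the largest ratio between objective values.

If the cone of scenarios has no high-dimensional box in any coordinate projection, polynomially many scenarios represent all scenarios. Moreover, polynomially many decisions approximately dominate all decisions in all scenarios at once. For hereditary classes of uncertainty sets, exponential size is otherwise unavoidable.

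The condition holds in every dimension for ellipsoids and for $\ell_p$-balls with fixed $1<p<\infty$. Provided convex programs over the uncertainty set are tractable, it yields approximation schemes for linear programs and shortest paths. These approximate one plus the relative regret, measured against either the ideal point or the whole hindsight front. For a self-concordant barrier with parameter $\nu$, the number of scenarios has exponent $O(\nu/\varepsilon^2)$, which is optimal.

*Keywords:* Multiobjective optimization; Robust optimization; Relative regret; Polytopal approximation; Approximate Pareto sets

## 1. Introduction

### 1.1. Motivation

Groetzner and Werner (2022) carried robust regret over to several objectives by comparing each outcome with the ideal point of its scenario. Under polytopal uncertainty and linear dependence on the scenario, only the vertices matter; see also Becker, Halffmann, and Schöbel (2026). A convex body in $\mathbb R^d$ is therefore replaced by a polytope, at the price of $O(\varepsilon^{-(d-1)/2})$ vertices. Groetzner and Werner leave open how general convex uncertainty is best treated. They also ask about regret with respect to the whole non-dominated set, other ordering cones, and other robustness concepts.

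The dimension is the obstacle in neighbouring work as well. Polynomial-size approximate Pareto sets (Papadimitriou & Yannakakis, 2000) need a fixed number of objectives. The regret schemes of Aissi, Bazgan, and Vanderpooten (2007) need a fixed number of scenarios. Parametric approximation (Helfrich, Herzel, Ruzika, & Thielen, 2022; Nemesch, Ruzika, Thielen, & Wittmann, 2026) needs a fixed number of parameters. For shortest paths under an ellipsoid of nonnegative costs, evaluating and minimizing absolute regret are NP-hard (Chassein & Goerigk, 2017). We know of no earlier polynomial-time approximation scheme for relative regret under ellipsoids of unrestricted dimension, even with one objective.

We show that, for nonnegative costs, the relevant quantity is the number of costs that can vary *independently* by a given factor. Under the assumptions of Section 1.2, the contributions are as follows.

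- We characterize the hereditary classes of convex uncertainty sets for which scenarios and decisions can be discretized with polynomial size (Theorem 2.4).
- For these classes we obtain approximation schemes for linear programs and shortest paths. One output set serves ideal-point regret, front-based regret and every other criterion of Section 1.2.2.
- For sets with a self-concordant barrier we find the optimal exponent for the number of scenarios. For single-objective linear programs under ellipsoids, the exponent of the resulting running time has optimal order under Gap-ETH (Theorem 2.5).

### 1.2. Problem formulation

#### 1.2.1. Uncertain multiobjective problems

We minimize $f(x,u)\in\mathbb R^m$ over a compact set $X$, where $u\in U$ is uncertain. We assume throughout:

- **(A1)** $U\subset\mathbb R^n_\ge$ is compact and convex, and $f_i(x,u)=\langle u,g_i(x)\rangle$ with continuous maps $g_i:X\to\mathbb R^n_\ge$.
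- **(A2)** $f>0$, and $\kappa\ge3$ satisfies $f_i(x,u)\le\kappa f_l(y,u)$ for all $i,l,x,y,u$.

The dimension of $U$ is arbitrary, and individual costs may vanish. We speak of a *linear program* if $X$ is a rational polytope and the $g_i$ are rational affine maps. We speak of a *shortest path problem* if $X$ consists of the source–sink paths of a digraph and $g_i(x)=\sum_{e\in x}g_{ie}$ with rational vectors $g_{ie}\ge0$.

Let $C$ be the convex cone generated by $U$. Rescaling individual scenarios affects none of the ratios studied below, so we may replace $u$ by $u/f_1(x^0,u)$ for a fixed $x^0$. We also delete coordinates that vanish on $U$ and rescale the others, adjusting the $g_i$. In all constructions we thus assume

$$\kappa^{-1}\le f_i\le\kappa,\qquad U\subseteq[0,1]^n,\qquad \bar u_j\ge\tfrac1{2n}\ \text{ for all } j\text{ and some }\bar u\in U.\tag{1}$$

Here $\bar u$ is an average of near-maximizers of the $n$ coordinates. For running times, $\ln\kappa$ counts as part of the input size, and we also assume:

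- **(A3)** The normalization (1) is available. Given $J\subseteq\{1,\dots,n\}$ and $t>0$, a point $v\in U$ minimizing $\max_{j\in J}|v_j/t_j-1|$ up to a prescribed error can be found in polynomial time.

This is a convex program. Suppose $U$ is a rational polytope or ellipsoid and the problem is a linear program or a shortest path problem. Then (A3) holds by the ellipsoid method, and $\ln\kappa$ can be chosen polynomial in the encoding length.

#### 1.2.2. Regret criteria

With $f_i^*(u)=\min_{y\in X}f_i(y,u)$, the relative regret of Groetzner and Werner (2022) is

$$S_i(x,U)=\max_{u\in U}\frac{f_i(x,u)}{f_i^*(u)}-1 .$$

More generally, let $\Psi(a,b)>0$ be defined for positive $a,b\in\mathbb R^m$. Assume it is nondecreasing in $a$, nonincreasing in $b$, and satisfies $\Psi(sa,tb)=(s/t)\Psi(a,b)$ for $s,t>0$. We call

$$T_\Psi(x)=\sup_{u\in U,\ y\in X}\Psi\big(f(x,u),f(y,u)\big)$$

a *regret criterion*. In algorithmic statements, $\Psi$ is computable in polynomial time. There are three main examples.

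- $\Psi=a_i/b_i$ gives $1+S_i(x,U)$.
- $\Psi=\min_i a_i/b_i$ gives the largest factor by which the hindsight front beats $x$ in all objectives. It equals 1 exactly if $x$ is weakly efficient in every scenario, and it is generally nonconvex in $x$.
- $\Psi=\langle w,a\rangle/\langle w,b\rangle$, with $w\ne0$ ranging over the dual of an ordering cone containing $\mathbb R^m_\ge$, gives a family of regrets for that cone.

Section 2 states the main results, and Section 3 proves their geometric part. Section 4 treats algorithms and hardness, Section 5 related work, and Section 6 shortest paths.

## 2. Discretizing scenarios and decisions

### 2.1. Scenario lists and uniform Pareto sets

Let $0<\varepsilon\le1$. Vector inequalities are meant componentwise.

**Definition 2.1.**

(i) A finite set $V\subseteq U$ is an *$\varepsilon$-scenario list* if for each $u\in U$ there are $v\in V$ and $\lambda>0$ with
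$$f(x,u)\le\lambda f(x,v)\le(1+\varepsilon)f(x,u)\quad\text{for all }x\in X.\tag{2}$$

(ii) A finite set $B\subset\mathbb R^n_\ge$ is an *$\varepsilon$-benchmark list* if for each $x$ and $i$ there is $b\in B$ with
$$f_i(x,u)\le\langle u,b\rangle\le(1+\varepsilon)f_i(x,u)\quad\text{for all }u\in U.\tag{3}$$

(iii) A set $P\subseteq X$ is a *uniform $\alpha$-Pareto set* if for each $x\in X$ there is $x'\in P$ with $f(x',u)\le\alpha f(x,u)$ for all $u\in U$.

In (iii), the substitute $x'$ does not depend on the scenario. For a single scenario, (iii) is the usual notion of an $\alpha$-Pareto set.

**Proposition 2.2** (Transfer to regret). *Let $V$ be an $\varepsilon$-scenario list.*

*(i) If $f(x',v)\le\alpha f(x,v)$ on $V$, then $f(x',u)\le\alpha(1+\varepsilon)f(x,u)$ on $U$.*

*(ii) If $P_v$ is a finite $\alpha$-Pareto set for each $v\in V$, then $\bigcup_vP_v$ is an $\alpha(1+\varepsilon)$-Pareto set for each $u\in U$. Moreover,*
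$$\hat T_\Psi(x):=\max_{v\in V,\ y\in P_v}\Psi\big(f(x,v),f(y,v)\big)\le T_\Psi(x)\le\alpha(1+\varepsilon)\hat T_\Psi(x).$$

*(iii) If $P$ is a uniform $\alpha$-Pareto set, each $x$ has one $x'\in P$ with $T_\Psi(x')\le\alpha T_\Psi(x)$ for all $\Psi$.*

**Proof.** Fix $u$ and take $v,\lambda$ from (2). For (i), we have $f(x',u)\le\lambda f(x',v)\le\alpha\lambda f(x,v)\le\alpha(1+\varepsilon)f(x,u)$.

For (ii), the same chain gives each $y$ some $y'\in P_v$ with $f(y',u)\le\lambda f(y',v)\le\alpha(1+\varepsilon)f(y,u)$. Insert this and $f(x,u)\le\lambda f(x,v)$ into $\Psi$.

Part (iii) follows from monotonicity and homogeneity in the first argument. □

The argument for (iii) applies to any monotone, positively homogeneous function of $f(x,\cdot)$. This includes worst-case costs and the expectation of $f_i(x,u)/f_i^*(u)$ under any distribution on $U$.

### 2.2. Main results

**Definition 2.3.** For $0<\gamma\le1$, the *box dimension* $D(\gamma)$ of $U$ is the largest cardinality of a set $J$ such that the projection of $C$ to $\mathbb R^J$ contains a box $\prod_{j\in J}[t_j,(1+\gamma)t_j]$ with $t>0$.

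A class $\mathcal U$ of uncertainty sets has *bounded boxes* if, for every $\gamma$, $D(\gamma)$ is bounded on $\mathcal U$. It is *hereditary* if, together with $U$, it contains $\{(u_J,1):u\in U\}$ for every $J$.

For the interval set $[1,2]^n$ we have $D(\gamma)=n$. The set $\{1\le u_1\le\dots\le u_n\le2\}$ has the same dimension, but satisfies $(1+\gamma)^{D(\gamma)-1}\le2$.

**Theorem 2.4** (Dichotomy). *Consider problems satisfying (A1) and (A2) with $U\in\mathcal U$.*

*(a) Let $\mathcal U$ have bounded boxes, and fix $\varepsilon$ and $m$. Then every problem has an $\varepsilon$-scenario list and a uniform $(1+\varepsilon)$-Pareto set of size polynomial in $n$ and $\ln\kappa$. Under (A3), the list is computable in polynomial time. For linear programs and shortest path problems, so are the Pareto set and the value of any regret criterion up to a factor $1+\varepsilon$.*

*(b) Let $\mathcal U$ be hereditary without bounded boxes. Then there is $\varepsilon>0$ such that, for every $k$, some shortest path problem with $m=1$, $n=2k+1$ and $\kappa=3$ requires at least $e^{k/8}$ elements in both sets.*

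By Proposition 3.9, case (a) contains the nonnegative affine images of $\ell_p$-balls for fixed $1<p<\infty$. It also contains those of compact sets with a Slater point that are given by a fixed number of convex polynomial inequalities of fixed degree.

We say that $U$ has *barrier parameter* $\nu$ if $C=AK$, where $K$ is a proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier and $A$ is a linear map that is nonzero on $K\setminus\{0\}$. Ellipsoids have parameter 2. Affine images of intersections of $r$ ellipsoids with a common interior point have parameter $2r$. Put

$$N:=(n+\ln\kappa)/\varepsilon .$$

**Theorem 2.5** (Optimal exponents). *Assume (A1) and (A2).*

*(a) If $U$ has barrier parameter $\nu$, there is an $\varepsilon$-scenario list of size $N^{O(\nu/\varepsilon^2)}$. For every even $\nu$ and every $\varepsilon\le1/12$, there are problems with arbitrarily large $n$ that require size $N^{\Omega(\nu/\varepsilon^2)}$.*

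*(b) For a linear program $I$ with a rational ellipsoid $U$, a $(1+\varepsilon)$-Pareto set for the objectives $1+S_i(\cdot,U)$ is computable in time $|I|^{O(m+1/\varepsilon^2)}$, together with its values up to a factor $1+\varepsilon$.*

*(c) Under Gap-ETH there is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, the task in (b) cannot be solved in time $O(|I|^{c/\varepsilon^2})$, even for $m=1$.*

## 3. Problem properties

Let $\delta$ be a sufficiently small absolute multiple of $\varepsilon$. Let $G$ consist of the integer powers of $1+\delta$ between $(\delta/n\kappa)^3$ and $(n\kappa/\delta)^3$, so that $|G|=N^{O(1)}$.

Put $\tau=\delta/\kappa^2$ and $U^\circ=(1-\tau)U+\tau\bar u$. By (1), moving from $u$ to $(1-\tau)u+\tau\bar u$ changes each objective value by at most $\tau\kappa\le\delta f_i(x,u)$. To obtain a scenario list, it therefore suffices to approximate every $u\in U^\circ$ coordinatewise within factors $1\pm O(\delta)$ by a multiple of a listed scenario.

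The coordinates of $u\in U^\circ$ lie in $[\tau/2n,1]$. We write $t_j(u)\in G$ for $u_j$ rounded up.

### 3.1. Boxes and shattering

**Lemma 3.1.** *Let $t\in\mathbb R^J$ be positive. Suppose that for each $I\subseteq J$ some $z^I\in C$ satisfies $z^I_j\ge(1+\gamma)t_j$ on $I$ and $z^I_j\le t_j$ on $J\setminus I$. Then $|J|\le D(\gamma)$.*

**Proof.** Let $y$ lie in the box $\prod_j[t_j,(1+\gamma)t_j]$. For any $w\in\mathbb R^J$, the set $I=\{j:w_j>0\}$ gives $\langle w,z^I_J-y\rangle\ge0$. Hence $y$ cannot be strictly separated from the convex hull of the $z^I_J$, and so belongs to it. □

A family of functions *$\gamma$-shatters* a set $J$ if there are thresholds $r_j$ such that, for each $I\subseteq J$, some member is at least $r_j+\gamma$ on $I$ and at most $r_j-\gamma$ on $J\setminus I$. For functions into $[0,1]$, the thresholds lie in $(0,1)$. Lemma 3.1 with $t_j=h_jr_j$ thus shows:

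(∗) For fixed $h>0$, a family of functions $j\mapsto z_j/h_j\in[0,1]$ with $z\in C$ can $\gamma$-shatter at most $D(\gamma)$ points.

**Lemma 3.2** (Uniform deviations). *Let $\mathcal F$ be a family of functions from a finite set to $[0,1]$ that $(\eta/16)$-shatters at most $d\ge1$ points, where $0<\eta\le1$. There is $k=k(d,\eta)=O(d\eta^{-2}\ln^2(2d/\eta))$ such that any independent random points $Z_1,\dots,Z_k$ satisfy*
$$\mathbb E\sup_{\varphi\in\mathcal F}\Big|\frac1k\sum_l\big(\varphi(Z_l)-\mathbb E\varphi(Z_l)\big)\Big|\le\eta .$$

**Proof.** By Alon, Ben-David, Cesa-Bianchi, and Haussler (1997, Lemma 3.5), the restriction of $\mathcal F$ to any $k\ge d$ points has an $(\eta/4)$-cover in the maximum norm whose size $M$ satisfies $\ln M=O(d\ln^2(2k/\eta))$. Symmetrization and the maximal inequality for Rademacher sums bound the expectation by $2\big(\eta/4+\sqrt{2\ln(2M)/k}\big)$. This is at most $\eta$ for a suitable $k$ of the stated order. □

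### 3.2. Discretizing the scenarios

**Theorem 3.3** (Scenario lists). *With $d=D(\delta/32)$, there is an $\varepsilon$-scenario list of size $N^{2^{O(d)}}$. It is obtained from that many problems of the type in (A3).*

**Proof.** Let $k=k(d,1/16)$. For each $J$ with $|J|\le k$ and each $t\in G^J$, solve the problem in (A3) with error $\delta$. Call the resulting pool $V_0$, so that $|V_0|=N^{O(k)}$.

Fix $u\in U^\circ$. For $t=t_J(u)$, the pool element $v$ satisfies $|v_j/t_j-1|\le2\delta$ on $J$, and hence $|\ln(v_j/u_j)|\le4\delta$ on $J$. For $v\in U$ define
$$\varphi^\pm_v(j)=\min\Big\{1,\max\Big\{0,\pm\frac{\ln(v_j/u_j)}{4\delta}-1\Big\}\Big\}.$$
If one of these two families $\gamma$-shatters a set, the high and low values of $v_j$ are separated by a factor $e^{8\gamma\delta}$. By Lemma 3.1, each family $(1/256)$-shatters at most $d$ points.

*Step 1: a good mixture.* Let $\mu$ be any distribution on the coordinates. By Lemma 3.2, there is a sample $J$ of size $k$ for which the uniform deviations of the two families sum to at most $1/8$. Both functions $\varphi_v^\pm$ vanish on $J$ for the corresponding pool element $v$. Thus $\mathbb E_{j\sim\mu}(\varphi^+_v(j)+\varphi^-_v(j))\le1/8$. The minimax theorem now gives a distribution $\pi$ on $V_0$ with
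$$\mathbb E_{v\sim\pi}\big(\varphi^+_v(j)+\varphi^-_v(j)\big)\le1/8\quad\text{for all }j.$$

*Step 2: the transposed families.* Fix a sign. We claim that the functions $v\mapsto\varphi_v(j)$, $j=1,\dots,n$, cannot $(1/128)$-shatter $d^*=128\cdot2^{d+1}$ scenarios.

Otherwise, $2^{d+1}$ of these scenarios have thresholds within $1/256$ of a common number $r$. Label them $v^I$ with $I\subseteq\{1,\dots,d+1\}$. For each $l\le d+1$, some coordinate $j_l$ satisfies $\varphi_{v^I}(j_l)\ge r+1/256$ if $l\in I$, and $\varphi_{v^I}(j_l)\le r-1/256$ otherwise. Then $j_1,\dots,j_{d+1}$ are $(1/256)$-shattered, a contradiction.

*Step 3: medians.* Let $k^*=k(d^*,1/8)$. By Lemma 3.2, some sample of $k^*$ scenarios from $\pi$ has averages of $\varphi^+_v(j)$ and of $\varphi^-_v(j)$ at most $3/8$ for every $j$. So fewer than half of the sample satisfy $v_j\ge e^{8\delta}u_j$, and fewer than half satisfy $v_j\le e^{-8\delta}u_j$. The coordinatewise median is therefore within factors $e^{\pm8\delta}$ of $u$.

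Enumerate all $k^*$-tuples from $V_0$. Whenever the median $t$ is positive, solve the problem in (A3) for $t$ and all coordinates, with error $\delta$. One of the resulting scenarios is within factors $1\pm O(\delta)$ of $u$. The enumeration does not depend on $u$ and has size $N^{O(kk^*)}$. □

### 3.3. Discretizing the decisions

**Lemma 3.4.** *Let $y\ge0$ satisfy $\langle u,y\rangle>0$ on $U$, and put $h_j=\max_{u\in U}u_j/\langle u,y\rangle$. Then $\Lambda:=\sum_jh_jy_j\le8D(1)$.*

**Proof.** Choose $z^l\in C$ with $\langle z^l,y\rangle=1$ and $z^l_l=h_l$. Put $\sigma_j=h_jy_j\le1$ and $M_{lj}=z^l_j/h_j$. Then $M_{ll}=1$ and $\sum_jM_{lj}\sigma_j=1$.

Select each index $j$ independently with probability $\sigma_j/4$. In expectation, $\Lambda/4$ indices are selected, and the off-diagonal entries of the selected submatrix sum to at most $\Lambda/16$. Discard each index whose column in this submatrix has off-diagonal sum above $1/2$. At most $\Lambda/8$ indices are discarded in expectation, so some outcome leaves a set $J$ with $|J|\ge\Lambda/8$.

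For $I\subseteq J$, coordinate $j$ of $\sum_{l\in I}z^l$ is at least $h_j$ on $I$ and at most $h_j/2$ on $J\setminus I$. Lemma 3.1 gives $|J|\le D(1)$. □

**Theorem 3.5** (Benchmark lists). *Let $\eta=\delta/(8D(1))$ and $k=k(D(\eta/16),\eta)$. There is an explicit $\varepsilon$-benchmark list $B$ of size $N^{O(k)}$, and a uniform $(1+\varepsilon)$-Pareto set of size at most $|B|^m$.*

**Proof.** Apply Lemma 3.4 to $y=g_i(x)$. For $z=u/\langle u,y\rangle$, the function $j\mapsto z_j/h_j$ has mean $1/\Lambda$ under the distribution $\sigma/\Lambda$. By (∗) and Lemma 3.2, there are indices $j_1,\dots,j_k$ such that $b=\frac\Lambda k\sum_le_{j_l}/h_{j_l}$ satisfies
$$|\langle u,b\rangle-\langle u,y\rangle|\le\Lambda\eta\langle u,y\rangle\le\delta\langle u,y\rangle\quad\text{on }U.$$

Evaluating at $\bar u$ gives $b_j\le4n\kappa$. Deleting entries below $\delta/(n\kappa)$ changes $\langle u,b\rangle$ by at most $\delta/\kappa\le\delta\langle u,y\rangle$. Round the other entries to $G$. After multiplication by a common factor $1+O(\delta)$, the vectors with at most $k$ nonzero entries, all from $G$, therefore form a list satisfying (3).

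For each tuple in $B^m$ that satisfies (3) for some decision, keep one such decision. Two decisions $x,x'$ with the same tuple satisfy $f_i(x',u)\le\langle u,b_i\rangle\le(1+\varepsilon)f_i(x,u)$. □

### 3.4. Large boxes

**Proof of Theorem 2.4(b).** Choose $\gamma$ with $D(\gamma)$ unbounded, and put $\varepsilon=\gamma/20$. Take a set $U\in\mathcal U$ with a box on $J$, where $|J|=2k$. Pass to $\{(u_J,1):u\in U\}$ and split $J$ into $k$ pairs.

For a pair $\{j,l\}$, create two parallel arcs with vectors $2e_j/t_j+e_l/t_l$ and $e_j/t_j+2e_l/t_l$. Put the $k$ pairs in series, followed by one arc of constant cost $\theta>0$. The paths correspond to $\{0,1\}^k$, and (A2) holds with $\kappa=3$.

For a path $x$, take the vertex of the box that equals $t_j$ where $x$ has coefficient $2/t_j$, and $(1+\gamma)t_j$ elsewhere. At the corresponding multiple of a scenario, a path $y$ costs
$$k(3+\gamma)+\gamma\|x-y\|_1+\theta_x .$$
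If $\theta$ is small enough, then $\theta_x\le k$ for all $x$. A $(1+\varepsilon)$-optimal path $y$ must then satisfy $\|x-y\|_1\le k/4$. By Hoeffding's inequality, a fixed $y$ does so for at most a fraction $e^{-k/8}$ of all $x$.

Hence at least $e^{k/8}$ paths are needed to provide a $(1+\varepsilon)$-optimal path in every scenario. A uniform $(1+\varepsilon)$-Pareto set provides one. By Proposition 2.2(ii), so does a set containing one optimal path for each element of an $\varepsilon$-scenario list. □

### 3.5. Exploiting a barrier

Let $C=AK$ have barrier $F$. The rows $a_j$ of $A$ lie in the dual cone $K^*$. Write $\|h\|_v^2=F''(v)[h,h]$ and $\omega(r)=r-\ln(1+r)$. We use the following standard facts for $v\in\operatorname{int}K$ (Nesterov, 2018, Chapter 5):

- **(B1)** $F'(v)[v]=-\nu$, and $F(sv+w)\le F(v)-\nu\ln s$ for $s>0$ and $w\in K$.
- **(B2)** $|\langle a,h\rangle|\le\|h\|_v\langle a,v\rangle$ for $a\in K^*$.
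- **(B3)** $F(v+h)\ge F(v)+F'(v)[h]+\omega(\|h\|_v)$ whenever $v+h\in\operatorname{int}K$.

Given $t>0$, put $b_j=a_j/t_j$ and
$$Q(J,\theta)=\{v\in\operatorname{int}K:\ |\langle b_j,v\rangle-1|\le\theta\text{ for all }j\in J\}.$$
The minimizer of $F$ on this set is unique if it exists, and we call it the *centre*. It depends on $t$ only through $t_J$. The next theorem recovers all $n$ costs of a scenario from a few of them.

**Theorem 3.6** (Reconstruction from few costs). *Let $u\in U^\circ$ and $t=t(u)$, and let $\theta_*$ be the power of two in $[2\delta,4\delta)$. There is a set $J$ with $|J|=O(\nu/\delta^2)$ such that the centre $v$ of $Q(J,\theta_*)$ exists and satisfies $|\langle a_j,v\rangle/t_j-1|\le8\delta$ for all $j=1,\dots,n$.*

**Proof.** Choose $w\in K$ with $Aw=u$. Then $|\langle b_j,w\rangle-1|\le\delta$, so all sets $Q(J,\theta)$ with $\theta\ge2\delta$ are nonempty. Let $\phi(J,\theta)$ be the infimum of $F$ on $Q(J,\theta)$, and write $\phi(\theta)$ when $J$ contains all indices.

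If $v$ satisfies all constraints with width $4\theta$, then $v/8+7w/8$ satisfies them with width $\theta$. By (B1),
$$\phi(\theta)\le\phi(4\theta)+\nu\ln8\qquad(\theta\ge2\delta).\tag{4}$$

*Step 1: deleting constraints.* At width 1, only the constraints $\langle b_j,v\rangle\le2$ matter. Start with all indices. The region is bounded, since $\sum_ja_j\in\operatorname{int}K^*$, so it has a centre.

Let $v$ be the centre for the current set $J$, where $k=|J|>\lceil2\nu\rceil$. The optimality conditions give $-F'(v)=\sum_{j\in J}\lambda_jb_j$, with $\lambda\ge0$ supported on active constraints. By (B1), $\sum_j\lambda_j\langle b_j,v\rangle=\nu$. So some $j$ has $s:=\lambda_j\langle b_j,v\rangle\le\nu/k\le1/2$.

For $v'\in Q(J\setminus\{j\},1)$ and $r=\|v'-v\|_v$, complementarity, (B2) and (B3) give
$$F(v')-F(v)\ge-sr+\omega(r)\ge s+\ln(1-s)\ge-s^2 .$$
The first inequality also shows that the new region has a centre, because $\omega(r)-sr\to\infty$.

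Delete $j$ and repeat. We arrive at a set $J$ with $|J|\le\lceil2\nu\rceil$ and
$$\phi(J,1)\ge\phi(1)-\sum_{k>\lceil2\nu\rceil}\nu^2/k^2\ge\phi(1)-\nu/2 .$$
The sublevel sets of $F$ on this region are compact, so all later centres exist.

*Step 2: adding constraints.* Run stages $\theta=1,\frac12,\dots,\theta_*$. In stage $\theta$, as long as the centre $v$ of $Q(J,\theta)$ has $|\langle b_j,v\rangle-1|>2\theta$ for some $j$, add $j$ to $J$.

The new centre $v'$ satisfies
$$|\langle b_j,v'-v\rangle|\ge\frac{\theta}{1+2\theta}\langle b_j,v\rangle ,$$
so $\|v'-v\|_v\ge\theta/3$ by (B2). Optimality of $v$ gives $F'(v)[v'-v]\ge0$. By (B3), each addition raises $\phi(J,\theta)$ by at least $\omega(\theta/3)\ge\theta^2/24$.

Always $\phi(J,\theta)\le\phi(\theta)$, so the first stage adds at most $12\nu$ indices. When a later stage $\theta$ begins, the previous centre satisfies all constraints with width $4\theta$. Hence, by (4),
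$$\phi(J,\theta)\ge\phi(J,2\theta)\ge\phi(4\theta)\ge\phi(\theta)-\nu\ln8 .$$
This stage therefore adds at most $24\nu\ln8/\theta^2$ indices. These bounds sum to $O(\nu/\delta^2)$. The last centre satisfies all constraints with width $2\theta_*<8\delta$. □

**Proof of Theorem 2.5(a).** Enumerate all $J$ of the size in Theorem 3.6 and all $t_J\in G^J$. For each centre $v$ that exists, list the scenario on the ray of $Av$. This gives the upper bound.

For the lower bound, let $r=\nu/2$ and $k=\lfloor(12\varepsilon)^{-2}\rfloor$. Let $U$ be the product of $r$ unit balls centred at $(2,\dots,2)\in\mathbb R^{kq}$, where $q\ge3$. Split the coordinates of each ball into $k$ blocks of size $q$. A decision picks one ball and one coordinate in each of its blocks, and pays their sum. Thus $\kappa=3$ is admissible.

For decisions $x^1,\dots,x^r$, one per ball, consider the scenario that lowers all their coordinates by $1/\sqrt k$. There are $q^{rk}$ such scenarios. If two of them, $u$ and $u'$, share a representative in (2), then $f(x,u')/f(x,u)$ varies with $x$ by a factor of at most $(1+\varepsilon)^2$.

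This ratio is 1 for a decision that avoids all lowered coordinates. If the two choices for ball $l$ agree in at most $k/2$ blocks, the ratio at the choice $x^l$ of $u$ is at least $1+1/(4\sqrt k)>(1+\varepsilon)^2$. So one representative serves at most $(2^kq^{k/2})^r$ scenarios, and $(q/4)^{rk/2}$ representatives are needed. Since $n=rkq$, this is $N^{\Omega(\nu/\varepsilon^2)}$ for large $q$. □

**Remark 3.7.** Approximate centres suffice. By (B2) and (B3), a feasible point whose value is within $\omega(\delta)$ of the minimum changes each $\langle a_j,v\rangle$ by a factor $1\pm\delta$. One may also impose $Av\le(4,\dots,4)$, which bounds the region and holds for the relevant centres. For rational ellipsoids, each list element is thus found by convex programming in polynomial time.

### 3.6. Uncertainty sets with bounded boxes

**Lemma 3.8.** *Let $C=AK$ for a proper cone $K$. Let $F$ be convex on $\operatorname{int}K$, tend to infinity at the boundary, and satisfy the inequality in (B1). Suppose $c>0$ has the following property: if $v$ minimizes $F$ on a convex set containing $v'$, and $|\langle a_j,v'-v\rangle|\ge\frac\gamma{12}\langle a_j,v\rangle>0$ for some $j$, then $F(v')\ge F(v)+c$. Then $D(\gamma)\le\nu\ln3/c$.*

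**Proof.** Take a box on $J$. Consider the points of $\operatorname{int}K$ that are mapped into it and lie in a large closed ball. Choose the ball so that this region is nonempty and each vertex of the box has a preimage in $K$ within the ball. Let $v^0$ minimize $F$ on the region.

For each $j\in J$ in turn, restrict coordinate $j$ to the outer third of its interval that is farther from the current minimizer. This moves that coordinate by at least $\gamma t_j/6$, and so raises the minimum by at least $c$.

The final region contains $v^0/3+2w/3$, where $w$ is a preimage of the selected vertex. The total increase is therefore at most $\nu\ln3$. □

**Proposition 3.9** (Examples). *If $U$ has barrier parameter $\nu$, then $D(\gamma)=O(\nu/\gamma^2)$.*

*Further, let $1<p<\infty$, and let $U\subset\mathbb R^n_\ge$ be an affine image of a compact set $\Xi=\{\xi:q_l(\xi)\le0,\ l=1,\dots,r\}$ with a Slater point. Suppose each $q_l$ is a convex polynomial of degree at most $p$, or has the form $\|M\xi+z\|_p^p-1$. Then $D(\gamma)$ is bounded in terms of $r$, $p$ and $\gamma$.*

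**Proof.** For the first claim, (B2) and (B3) allow $c=\omega(\gamma/12)$ in Lemma 3.8.

For the second, let $T=50/\gamma$. Restrict a constraint to a line, $\psi(s)=q_l(\xi+s(\xi'-\xi))$, and put $\Delta(s)=\psi(s)-(1-s)\psi(0)-s\psi(1)$. We claim that
$$\Delta(-T)\le c_{p,T}\,|\Delta(1/2)|.\tag{5}$$

For polynomials, this follows by compactness in a space of bounded dimension, since a convex polynomial vanishing at $0$, $\frac12$ and $1$ is zero. For norms, it suffices by summation and scaling to treat $\psi(s)=|s+\alpha|^p$. The quotient $\Delta(-T)/|\Delta(1/2)|$ is continuous in $\alpha$, and it tends to its value for a quadratic as $|\alpha|\to\infty$. This proves (5).

On $K=\{(\lambda,\lambda\xi):\lambda\ge0,\ \xi\in\Xi\}$, put $\sigma_l=-\lambda q_l(\xi)$ and $F=-\ln\lambda-\sum_l\ln\sigma_l$. The $\sigma_l$ are nonnegative, concave and homogeneous. Hence $F$ meets the first requirements of Lemma 3.8 with $\nu=r+1$.

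Let $v$ minimize $F$ on a convex set containing $v'$, and suppose $F(v')<F(v)+c$. Then $F(v)+F(v')-2F(\frac{v+v'}2)<c$, and the same holds for each convex summand of $F$. As $c\to0$, this forces
$$\frac{\lambda'}\lambda\to1,\qquad\frac{\sigma_l(v')}{\sigma_l(v)}\to1,\qquad\frac{2\sigma_l(\frac{v+v'}2)}{\sigma_l(v)+\sigma_l(v')}\to1,$$
uniformly in all other data.

Thus $\psi(1)=(1+o(1))\psi(0)$ and $\Delta(\frac{\lambda'}{\lambda+\lambda'})=o(|\psi(0)|)$. By convexity, $\Delta(1/2)=o(|\psi(0)|)$ as well. Now (5) gives $\psi(-T)=(1+o(1))\psi(0)<0$, so $\xi-T(\xi'-\xi)\in\Xi$.

Every nonnegative affine function $a$ on $\Xi$ therefore satisfies $a(\xi')\le(1+1/T)a(\xi)$. The same holds with $\xi$ and $\xi'$ exchanged. For $c$ small in terms of $p$ and $\gamma$, we obtain $|\langle a_j,v'-v\rangle|<\frac\gamma{12}\langle a_j,v\rangle$, and Lemma 3.8 applies. □

## 4. Numerical tractability

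### 4.1. Problems with a deterministic algorithm

Theorem 3.3 and Proposition 2.2(ii) give the following result for arbitrary feasible sets.

**Corollary 4.1.** *Assume (A1)–(A3), bounded boxes, and fixed $\varepsilon$. Suppose an $\alpha$-Pareto set for any single scenario is computable in polynomial time. Then so is one set that is an $\alpha(1+\varepsilon)$-Pareto set in every scenario. Every regret criterion can then be evaluated within a factor $\alpha(1+\varepsilon)$ in polynomial time.*

### 4.2. Linear programs

**Proof of Theorem 2.4(a), except for shortest paths.** Theorems 3.3 and 3.5 give the sizes and the lists $V$ and $B$. For each $(b_1,\dots,b_m)\in B^m$, solve the linear feasibility problem
$$x'\in X,\qquad f_i(x',v)\le\langle v,b_i\rangle\quad(i=1,\dots,m,\ v\in V),$$
and keep one solution if there is one.

Each $x$ is feasible for its own tuple from (3). The solution kept for that tuple satisfies $f(x',\cdot)\le(1+\varepsilon)^2f(x,\cdot)$ on $U$, by Proposition 2.2(i). Proposition 2.2(ii) evaluates the regret criteria. Finally, rescale $\varepsilon$. □

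**Proof of Theorem 2.5(b).** Compute $V$ as in Remark 3.7, and solve $m|V|$ linear programs for the values $f_i^*(v)$. By (2),
$$1+S_i(x,V)\le1+S_i(x,U)\le(1+\varepsilon)\big(1+S_i(x,V)\big).$$
For each vector $\beta$ of powers of $1+\varepsilon$ in $[1,2\kappa]^m$, search for $x\in X$ with $f_i(x,v)\le\beta_if_i^*(v)$ for all $i$ and all $v\in V$. The solutions of these $O(\ln\kappa/\varepsilon)^m$ linear programs form a $(1+\varepsilon)^2$-Pareto set. After rescaling $\varepsilon$, the time is $(|I|/\varepsilon)^{O(m+1/\varepsilon^2)}$.

This is the claimed bound if $\varepsilon\ge1/|I|$. Otherwise, use the list obtained from (A3) for all $t\in G^n$. The time is then $(|I|/\varepsilon)^{O(n+m)}$, which is $2^{O(1/\varepsilon^2)}$ because $n,m\le|I|<1/\varepsilon$. □

### 4.3. Limits of tractability

Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) concerns 3-CNF formulas with linearly many clauses. It asserts that, for some constant gap, exponential time is needed to distinguish satisfiable formulas from those in which that fraction of clauses must fail.

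Through the linear-size reductions of Papadimitriou and Yannakakis (1991), it yields constants $\gamma,c_0,\Delta>0$ with the following property. The maximum cut $\mu$ of a graph with $s$ vertices and degree at most $\Delta$ cannot be found within additive error $\gamma s$ in time $O(2^{c_0s})$.

**Proof of Theorem 2.5(c).** Let $M$ be a signed edge–vertex incidence matrix of such a graph. Split the vertices into $k\le s$ nonempty blocks of size at most $\lceil s/k\rceil$, and put $\beta=\lceil\sqrt{2\Delta\lceil s/k\rceil}\rceil$.

For each sign vector $\sigma$ on a block, extended by zeros, introduce a variable $x_\sigma$ with cost
$$u_\sigma=\frac1k\Big(2+\frac{\langle M\sigma,\xi\rangle}\beta\Big),\qquad\|\xi\|_2\le1 .$$
These costs are positive because $\|M\sigma\|_2\le\beta$. Let $X$ be the product of the $k$ probability simplices. Then $z(x)=\sum_\sigma x_\sigma\sigma$ ranges over $[-1,1]^s$, and
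$$f(x,\xi)=2+\frac{\langle Mz(x),\xi\rangle}{k\beta},\qquad\min_{x,\xi}f=2-\rho,\qquad\rho=\frac{2\sqrt\mu}{k\beta}\le1 .$$

A decision with $z(x)=0$ has $1+S=2/(2-\rho)$. No decision is better. Indeed, by symmetry some $\xi$ has $f^*(\xi)=f^*(-\xi)=2-\rho$, and each decision costs at least 2 in one of these two scenarios.

An estimate of the optimum within a factor $1+\varepsilon$ determines $\rho$ within $2\varepsilon$. If $\varepsilon\sqrt k\le1$, it therefore determines $\mu$ within $O(\Delta s\,\varepsilon\sqrt k)$. This is at most $\gamma s$ for $k=\lfloor c_1/\varepsilon^2\rfloor$ with a small constant $c_1$.

The instance has size $2^{s/k}\operatorname{poly}(s)$. Time $|I|^{c/\varepsilon^2}$ is thus at most $2^{2cs/c_1}\operatorname{poly}(s)$, which is impossible for small $c$. □

**Remark 4.2.** The nonnegativity in (A1) cannot be replaced by $f>0$ alone. Take $k=1$ above and use $z\in[-1,1]^s$ itself as the decision. The instance has polynomial size, ellipsoidal uncertainty and $1\le f\le3$. An approximation scheme for $\min(1+S)$ would approximate bounded-degree Max-Cut arbitrarily well, which implies P = NP.

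## 5. Connection to existing approaches

### 5.1. Connection to regret and parametric approximation

A scenario list spans an inner polytopal approximation in the sense of Groetzner and Werner (2022). It escapes their exponential bound because it controls ratios of costs rather than the Hausdorff distance. A uniform Pareto set supplies finitely many hindsight decisions, as used in the relaxation of Takeda, Taguchi, and Tanaka (2010), here with a deterministic polynomial bound. Coordinatewise ratios also guide the scenario reductions of Goerigk and Khosravi (2022) and Aigner, Denzler, Liers, Pokutta, and Sharma (2025).

Nemesch et al. (2026) approximate parametric problems with a fixed number of parameters, and they show that exponential size can occur otherwise. Theorem 2.4 and Corollary 4.1 identify when this restriction can be lifted. Their algorithm needs only nonnegative objective values and depends much better on $\varepsilon$, so it remains preferable in fixed dimension.

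### 5.2. Connection to sparsification and learning theory

Theorem 3.5 uses the sensitivity sampling of Langberg and Schulman (2010). Diagonal obstructions like that in Lemma 3.4 govern code sparsification (Brakensiek & Guruswami, 2025). For sets with barrier parameter $\nu$, the sampling step can be replaced by Saunderson (2025, Theorem 1.4). That theorem sparsifies a sum in $K^*$ with interior total to $\lceil(4\nu/\delta)^2\rceil$ terms, with relative error $\delta$ in the cone order. It gives $|B|=N^{O(\nu^2/\varepsilon^2)}$.

The minimax and median argument in Theorem 3.3 adapts the compression schemes of Moran and Yehudayoff (2016) and Hanneke, Kontorovich, and Sadigurschi (2019). Its Step 2 goes back to Assouad (1983). Truncating around the target scenario keeps the exponent independent of the range of the costs.

For additive errors on a Euclidean ball, the exponent $1/\varepsilon^2$ is familiar from Maurey's method; see Barman (2015). Theorem 3.6 gives relative errors for arbitrary barriers, with an exponent that does not depend on how close the scenario is to the boundary. It combines ideas from greedy deletion in subset selection (Avron & Boutsidis, 2013) and from homogeneous analytic centre cutting planes (Nesterov & Vial, 1999).

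## 6. An application to shortest paths

Groetzner and Werner (2022) illustrate regret with a biobjective shortest path problem under two-dimensional uncertainty. We now treat arbitrary dimension, which completes Theorem 2.4(a).

**Theorem 6.1.** *Assume (A1)–(A3) and bounded boxes. For fixed $m$ and $\varepsilon$, a uniform $(1+\varepsilon)$-Pareto set of a shortest path problem is computable in polynomial time.*

**Proof.** Compute $V$ and $B$. Fix $(b_1,\dots,b_m)\in B^m$ with $\langle v,b_i\rangle>0$ on $V$, and suppose it satisfies (3) for some unknown path $x$. We find a path $x'$ with
$$f_i(x',v)\le(1+\varepsilon)\langle v,b_i\rangle\quad(i=1,\dots,m,\ v\in V).\tag{6}$$
By Proposition 2.2(i), keeping one such path per tuple gives a uniform $(1+\varepsilon)^3$-Pareto set. Rescaling $\varepsilon$ then proves the theorem.

*Step 1: cutting the path.* Put $h_{ij}=\max_{v\in V}v_j/\langle v,b_i\rangle$, and give arc $e$ the length $\sum_i\langle h_i,g_{ie}\rangle$. By (3) and Lemma 3.4, $x$ has length at most $L=8mD(1)$. Let
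$$\eta=\frac\varepsilon{2mL},\qquad k=k(D(\eta/16),\eta),\qquad\theta=L/k .$$

Traverse $x$, alternately taking a maximal subpath of length at most $\theta$ and one further arc. Each completed pair has length above $\theta$. This produces fewer than $k$ single arcs and, after padding with empty ones, $k$ subpaths. Guess the sequence of single arcs by enumeration.

*Step 2: a linear program.* Let the graph have $p$ nodes, and round lengths down to multiples of $\theta/p$. For each of the $k$ gaps, consider the walks between its endpoints that have fewer than $p$ arcs and rounded length at most $\theta$. Their true lengths are at most $2\theta$, and they include the corresponding subpath of $x$.

These walks are the source–sink paths of an acyclic network with $O(p^3)$ states, which record the node, the number of arcs and the rounded length. By linear programming, find a unit flow in each network such that the total cost, including the single arcs, is at most $\langle v,b_i\rangle$ for all $i$ and $v\in V$. For the correct guess this is feasible.

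Decompose each flow into a distribution on polynomially many walks. Let $W_1,\dots,W_k$ be independent draws from these distributions.

*Step 3: rounding.* Fix $i$. Given $W_r$, let $Z_r=j$ with probability $h_{ij}\,g_i(W_r)_j/(2\theta)$, and let $Z_r=0$ with the remaining probability, independently for different $r$. Put $\varphi_v(0)=0$, and $\varphi_v(j)=v_j/(h_{ij}\langle v,b_i\rangle)$ for $h_{ij}>0$. Then
$$\mathbb E[\varphi_v(Z_r)\mid W_r]=\frac{f_i(W_r,v)}{2\theta\langle v,b_i\rangle}.$$
By (∗), Lemma 3.2 and Jensen's inequality,
$$\mathbb E\max_{v\in V}\frac{\big|\sum_r\big(f_i(W_r,v)-\mathbb Ef_i(W_r,v)\big)\big|}{\langle v,b_i\rangle}\le2\theta k\eta=\frac\varepsilon m .$$

Summing over $i$ shows that some choice of walks, joined by the single arcs, satisfies (6). Since $k$ is constant, all choices can be tried in polynomial time. Removing cycles increases no cost and yields $x'$. □

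## 7. Conclusion and outlook

For nonnegative costs and hereditary classes of convex uncertainty sets, large boxes are the only obstruction to a polynomial discretization of scenarios and decisions. Without them, and given (A3), linear programs and shortest path problems admit approximation schemes for ideal-point, front-based and cone-based regret alike. For sets with a barrier, the number of scenarios has exponent $\Theta(\nu/\varepsilon^2)$ in the worst case.

Three limitations remain. The guarantees are multiplicative in $1+S$, not in $S$ or in absolute regret. Theorem 2.4(b) bounds the size of discretizations and does not make every regret problem hard; ideal-point regret of a linear program over a simplex, for instance, remains easy. Finally, the enumerations are too large for direct use. Adaptive versions deserve study, as does the question whether the exponent in Theorem 3.3 can be made polynomial in the box dimension.
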